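# The Number of Translation-Invariant Generators for Images and Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to build a universal invariant network is to feed generators of the ring of invariant polynomials to a perceptron. For $d\times d$ images with translation symmetry, Rybin, Sun and Luo bounded the tensor size in this construction by $2d-1$. We determine how many generators it needs. The minimum is $\lambda^{d+o(d)}$ with $\lambda=5.3527\ldots$. For grids of any fixed dimension $r\ge2$ it is
$$\Big(\lambda\,e^{r-2}\,d^{\binom{r-1}{2}}\Big)^{d}e^{o(d)}.$$
Both statements follow from an asymptotic formula for the number of minimal zero-sum sequences over $\mathbb Z_d^r$, valid for prime and composite $d$. We also describe almost all of these sequences explicitly. The same number is the least width of a fixed smooth invariant layer from which all invariant polynomials can be approximated together with their derivatives.

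## 1. Introduction

Universality theorems for invariant networks often pass through invariant theory (Yarotsky, 2018; Maron et al., 2019). The network computes generators of the ring of invariant polynomials, and a perceptron combines them. The degrees of the generators set the tensor size, and their number sets the width.

Yarotsky (2018) noted the difficulty of finding a small explicit generating set for translations. Rybin, Sun and Luo (2023, Theorem 4.3) identified the generators for $d\times d$ images with minimal zero-sum sequences and obtained the tight degree bound $2d-1$. They did not estimate the number of generators. We find this number asymptotically, which shows how far their generating set can be reduced.

| Data | Known before | This paper |
|---|---|---|
| $d\times d$ images | Top degree $2d-1$, with $4^{d+o(d)}$ generators of that degree | $(5.3527\ldots)^{d+o(d)}$ generators in total |
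| $d\times d\times d$ volumes | Top degree $(3+o(1))d$ | $((e\lambda+o(1))d)^d$ generators |
| Any fixed dimension $r\ge2$ | Top degree $(r+o(1))d$ | Asymptotic formula, and the form of almost all generators |

*Table 1. Comparison with earlier results.*

Section 3 states the count (Theorems 3.1 and 3.3) and the classification behind it (Theorem 3.2). Section 4 turns the count into a lower bound on layer width that does not depend on depth or tensor size.

We now compare with earlier work. For cyclic groups, Kac (1983) and Dixmier, Erdős and Nicolas (1987) gave lower bounds on the number of minimal zero-sum sequences. Nguyen and Vu (2009) found logarithmic asymptotics for zero-sum-free sequences of bounded multiplicity modulo a prime. In rank two, the minimal zero-sum sequences of maximal length are classified (Gao, Geroldinger and Grynkiewicz, 2010; Reiher, 2010), which gives the figure $4^{d+o(d)}$ in Table 1. The top degree in higher rank is due to Girard (2018). The survey of Cziszter, Domokos and Geroldinger (2016) remarks that little is known about the total number. We know of no earlier determination of its growth rate for any $r\ge2$.

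Several of our tools are borrowed. Lemma B.1 is the expansion argument of Alon and Dubiner (1995). Lemma B.2 is a quantitative version, for all moduli, of a decomposition that Nguyen and Vu (2012) proved over prime fields. Lemma B.3 extends the group-algebra method of Olson (1969) to cosets, and Lemma B.4 combines it with the Alon–Dubiner theorem in the manner of Girard (2018). Convex geometry was used for a related zero-sum problem by Zakharov (2020). The random partition model is that of Fristedt (1993). Our standard atoms resemble the extremal zero-sum-free sets of Gao, Ruzsa and Thangadurai (2004).

## 2. Preliminaries

The group $G=\mathbb Z_d^r$ acts on signals in $\mathbb R^G$ by cyclic shifts. Throughout, $r$ is fixed and $d\to\infty$ through all integers. The letter $c$ denotes positive constants that depend only on $r$, and $\ell$ denotes a prime.

A *sequence* over $G$ is a finite multiset. We write $ST$ for the union of two sequences, $\sigma(S)$ for the sum of $S$, and $\Sigma(S)$ for the set of sums of its subsequences, including the empty one. A sequence is *zero-sum-free* if no nonempty subsequence sums to zero. An *atom* is a nonempty sequence with sum zero whose proper subsequences are zero-sum-free. Let $N_r(d)$ be the number of atoms. Let $Z_r(d)$ be the number of zero-sum-free sequences, including the empty one.

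In Fourier coordinates $z_g$, $g\in G$, translations act diagonally, and $\prod_{g\in S}z_g$ is invariant exactly when $\sigma(S)=0$. Let $\mathfrak m$ be the ideal of invariants without constant term. Over $\mathbb C$ the atoms index a basis of $\mathfrak m/\mathfrak m^2$, and the dimension is the same over $\mathbb R$. Hence **a smallest generating set of the invariant ring has exactly $N_r(d)$ elements.**

**Question.** How large is $N_r(d)$, and what does a typical generator look like?

We use the following published results.

* **Alon and Dubiner (1995).** There is an integer $c_r\ge1$ such that, for every $D$, any $c_rD$ terms in $\mathbb Z_D^r$ include exactly $D$ terms with sum zero.
* **Flatness theorem (Kannan and Lovász, 1988).** If a convex body $B\subset\mathbb R^t$ misses a full-rank lattice $\Lambda$, then there is a nonzero $y$ in the dual lattice for which the interval $\{y\cdot x:x\in B\}$ has length $O(t^2)$.
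* **Olson (1975).** A zero-sum-free subset of an abelian group of order $n$ has at most $3\sqrt n$ elements.

The first result shows that atoms have at most $c_rd$ terms. Appending $-\sigma(S)$ to $S$ maps the zero-sum-free sequences onto the atoms, so
$$N_r(d)\le Z_r(d)\le c_rd\,N_r(d).\tag{1}$$
Every partition of $d-1$ is zero-sum-free in $\mathbb Z_d$. With Olson's bound, this gives
$$e^{c\sqrt d}\le Z_1(d)\le e^{O(\sqrt d\log d)}.\tag{2}$$

Let $P(x)=\prod_{j\ge1}(1-x^j)^{-1}$. The coefficient $p_m(d)$ of $x^d$ in $P(x)^m$ counts the partitions of $d$ whose parts come in $m$ colours. Define $q_*\in(0,1)$, $\lambda$ and $v$ by
$$\sum_{j\ge1}\frac{jq_*^j}{1-q_*^j}=1,\qquad \lambda=\frac{P(q_*)}{q_*},\qquad v=\sum_{j\ge1}\frac{j^2q_*^j}{(1-q_*^j)^2}.$$
Numerically, $q_*\approx0.3413$, $\lambda\approx5.3527$ and $v\approx2.22$. The proofs use only $1/4<q_*<2/5$. The constant $\lambda$ is the known growth rate of $p_d(d)$ (OEIS A008485).

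## 3. Classification of Almost All Generators

The theorems of this section are proved in Appendix A.

**Theorem 3.1.** *Let $r\ge2$ and $m=d^{r-1}$. Then*
$$N_r(d)=\Big(1+O\big(e^{-cd^{1/4}}\big)\Big)\;d\prod_{\ell\mid d}(1-\ell^{-r})\;p_m(d)\,Z_{r-1}(d).$$

The factors come from an explicit description. Let $\varphi:G\to\mathbb Z_d$ be a homomorphism. The *level* of $g$ is the representative of $\varphi(g)$ in $\{0,\dots,d-1\}$. For surjective $\varphi$, call a sequence *$\varphi$-standard* if it has the form $TU$, where

1. $U$ is a zero-sum-free sequence in $\ker\varphi\cong\mathbb Z_d^{r-1}$;
2. the terms of $T$ have positive levels that add up to exactly $d$;
3. $\sigma(T)=-\sigma(U)$.

**Theorem 3.2.** *Let $r\ge2$. Every standard sequence is an atom. All but a fraction $O(e^{-cd^{1/4}})$ of the atoms are $\varphi$-standard for exactly one $\varphi$.*

Iterating Theorem 3.1 leaves only the one-dimensional factor $Z_1(d)$, which is subexponential by (2).

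**Theorem 3.3.** *For images,*
$$N_2(d)\sim\sqrt{\frac d{2\pi v}}\;\prod_{\ell\mid d}(1-\ell^{-2})\;Z_1(d)\,\lambda^d .$$
*For every $r\ge2$,*
$$N_r(d)=d^{O(1)}\,Z_1(d)\,\Big(\lambda\,e^{r-2}d^{\binom{r-1}2}\Big)^d.$$

The main work is the upper bound. We split a zero-sum-free sequence into clusters whose subsums fill cosets. An algebraic argument, applied one prime at a time, limits the number of terms in clusters with large cosets. It follows that, for almost all sequences, the subgroups of the clusters generate a subgroup of small index. The flatness theorem then produces $\varphi$, and a final count removes the exceptional terms.

## 4. Layer Widths for Function Approximation

One might hope to save width by replacing polynomial generators with other features. A standard Taylor expansion shows that this is impossible when derivatives must also be approximated. Let $\mathsf D$ be the largest length of an atom, so $\mathsf D=2d-1$ for images.

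**Theorem 4.1.** *Let $h:\mathbb R^G\to\mathbb R^w$ be a smooth invariant map. Suppose that every invariant polynomial is a limit, in the $C^{\mathsf D}$ norm on the unit ball, of functions $M\circ h$ with $M$ smooth. Then $w\ge N_r(d)$, and some such $h$ attains equality. For images, the least width is therefore $\lambda^{d+o(d)}$.*

*Proof.* Let $f$ be smooth and invariant. Its Taylor polynomial of degree $\mathsf D$ at $0$ is invariant. Remove the constant term and let $\pi(f)$ be the class of the result in $\mathfrak m/\mathfrak m^2$. The map $\pi$ is linear and continuous in the $C^{\mathsf D}$ norm.

Homogeneous invariants of degree above $\mathsf D$ lie in $\mathfrak m^2$. So $\pi$ maps the invariant polynomials onto $\mathfrak m/\mathfrak m^2$, and expanding $M$ at $h(0)$ gives
$$\pi(M\circ h)=\sum_{i=1}^w\partial_iM(h(0))\,\pi(h_i).$$
The span of the $\pi(h_i)$ is closed, so it is all of $\mathfrak m/\mathfrak m^2$. Thus $w\ge N_r(d)$. A smallest generating set attains equality. ∎

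The theorem concerns one feature map shared by all targets, and it needs the derivatives. For uniform approximation alone, $2d^r+1$ separating invariants suffice (Dym and Gortler, 2024), and ordinary convolutional networks are universal (Yarotsky, 2018; Ravanbakhsh, 2020).

## 5. Conclusion

Translation invariants of images are generated in degree $2d-1$, but every generating set has at least $(5.3527\ldots)^{d+o(d)}$ elements, and this is attained. From dimension three on, the minimum is superexponential in $d$. In each dimension $r\ge2$, almost every monomial generator consists of a coloured partition of $d$ and a zero-sum-free sequence of one dimension less. We have not evaluated the factor $Z_1(d)$ beyond (2), and our estimates are not uniform in $r$.

## Appendix A. Proofs of Main Theorems

Let $r\ge2$, let $m=d^{r-1}$, and take $d$ large. Characters take values in $\mathbb R/\mathbb Z$, and $\|\cdot\|$ is the distance to $0$. Put
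$$\Omega_r=p_m(d)\,Z_{r-1}(d).$$
The lemmas of Appendix B do not depend on this appendix.

### A.1. Coloured partitions and standard atoms

Set $q=q_*$ if $r=2$, and $q=d^{2-r}$ if $r\ge3$. In both cases $q\le2/5$ and $qm\ge d/4$. Put $W=q^{-d}P(q)^m$.

If $r=2$, then $W=\lambda^d$. The ratio $p_d(d)/W$ is the probability that $d$ independent variables with generating function $P(qx)/P(q)$ sum to $d$. They have mean $1$, variance $v$ and span $1$, so the local limit theorem gives
$$p_d(d)\sim\lambda^d/\sqrt{2\pi vd}.\tag{3}$$
If $r\ge3$, then $m\log P(q)=d+O(1)$, so $W=\Theta\big((ed^{r-2})^d\big)$. Also $p_m(d)\ge m^d/d!$. Hence for all $r\ge2$,
$$p_m(d)\le W\le O(\sqrt d)\,p_m(d).\tag{4}$$

Fix a surjection $\varphi$. Use the $m$ elements of $\varphi^{-1}(j\bmod d)$ as the colours of a part of size $j$. A sequence with positive levels is then a coloured partition.

Define a random coloured partition by giving each coloured part of size $j$ multiplicity $k$ with probability $(1-q^j)q^{jk}$, independently. A partition of total $\tau$ has probability $q^\tau/P(q)^m$. Therefore, for any property $\mathcal P$,
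$$\#\{\text{coloured partitions of total at most }\tau\text{ with }\mathcal P\}\le q^{d-\tau}\,W\Pr(\mathcal P).\tag{5}$$

**Lemma A.1.** *Every $\varphi$-standard sequence is an atom, and there are $(1+O(e^{-cd}))\Omega_r/m$ of them.*

*Proof.* A zero-sum subsequence of $TU$ has total level $0$ or $d$, so it contains none or all of $T$. Thus it or its complement is a zero-sum subsequence of $U$, which must be empty.

For the count, choose $g_1$ with $\varphi(g_1)=1$. Write the colours of size $j$ as $jg_1+u$ with $u\in\ker\varphi$. For a partition $T$ of $d$, the sum $\sigma(T)$ is the sum of the elements $u$. A character $\chi$ of $\ker\varphi$ of order $k$ satisfies
$$\prod_{j\ge1}\prod_{u}\big(1-e^{2\pi i\chi(u)}x^j\big)^{-1}=P(x^k)^{m/k}.$$
For $k\ge2$, the coefficient of $x^d$ is $p_{m/k}(d/k)\le p_m(d/k)\le q^{d/2}W$. By Fourier inversion, each value of $\sigma(T)$ in $\ker\varphi$ is taken by $p_m(d)/m+O(q^{d/2}W)$ partitions. Exactly one of them consists of a single part of size $d$ and must be excluded. Sum over $U$ and use (4). ∎

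In particular $Z_r(d)\ge N_r(d)\ge\Omega_r/(2m)$. Induction on $r$, with (3) and (4), gives
$$\Omega_r\ge d^{\binom{r-1}2d}\,2^d.\tag{6}$$

Call a sequence *$\varphi$-spread* if the following holds for every character $\chi$ of $G$ that is nonzero on $\ker\varphi$. There are two sets $X,X'$, each consisting of at least $d/32$ level-one elements that occur in the sequence, such that $\|\chi(g-g')\|\ge1/4$ for all $g\in X$ and $g'\in X'$.

**Lemma A.2.** *The parts of size one of the random partition form a $\varphi$-spread sequence with probability at least $1-e^{-cd}$. No sequence is both standard and spread for two different surjections.*

*Proof.* Let $\chi$ have order $k\ge2$ on $\ker\varphi$. On $\varphi^{-1}(1)$, the values $\chi(g-g_1)$ are equidistributed over the multiples of $1/k$. Each of the arcs $[0,\frac14]$ and $[\frac12,\frac34]$ contains at least one seventh of these multiples. Each element is present independently with probability $q$, so the expected number present over either arc is at least $qm/7\ge d/28$. Chernoff's bound and a union bound over $\chi$ prove the first claim.

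Now let $S$ be standard and spread for both $\varphi$ and $\psi$. Suppose that $\psi$ is nonzero on $\ker\varphi$, and take $\chi=\psi/d$. Then $\|\chi\|\ge1/8$ on all of $X$ or on all of $X'$. The $\psi$-levels add up to at least $(d/32)(d/8)>d$, a contradiction.

Hence $\psi=s\varphi$ with $1\le s<d$. At least $d/32$ terms have $\psi$-level $s$, so $s\le32$. By symmetry, $\varphi=s'\psi$ with $1\le s'\le32$. Since $ss'\equiv1\pmod d$ and $d$ is large, $s=1$. ∎

### A.2. Typical sequences

Call a sequence *typical* if, for some surjection $\varphi$, it is $\varphi$-spread and its terms with levels in $[1,\sqrt d]$ have total level at least $2d/3$. Adding terms preserves this property.

**Proposition A.3.** *At most $e^{-cd}\Omega_r$ zero-sum-free sequences are not typical.*

*Proof.* We use the parameters $\eta=1/(120rc_r)$ and $\varepsilon$ of Appendix B. Decompose each zero-sum-free sequence by Lemma B.2 as $S=EC_1\cdots C_t$, where $C_i$ has $n_i$ terms and lies in $a_i+H_i$. There are $e^{o(d)}$ choices for the data $E,t,(a_i,H_i,n_i)$, because $G$ has at most $d^{r^2}$ subgroups. Put $H_*=\sum_iH_i$.

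We first show that, with at most $e^{-cd}\Omega_r$ exceptions, $|H_*|\ge d^{r-3/2}$ and the homomorphism supplied by Lemma B.5 is surjective.

*The case $r=2$.* If $|H_*|<\sqrt d$, the clusters contain at most $t\sqrt d$ distinct elements. There are only $e^{o(d)}$ such sequences.

Otherwise Lemma B.5 gives $S=E'TU$ and a homomorphism $\varphi$ whose image has index $\kappa$. By part (c), $U$ has at most $td^{6\eta}$ distinct elements. So there are $e^{o(d)}$ choices for $(\varphi,E',U)$.

Each level divisible by $\kappa$ contains $\kappa d$ elements, and the other levels are empty. Hence there are at most $q^{-d}P(q^\kappa)^{\kappa d}$ choices for $T$. The function $\log P(x)/x$ is increasing, so for $\kappa\ge2$,
$$\kappa\log P(q^\kappa)\le\kappa q^{\kappa-1}\log P(q)\le\tfrac45\log P(q).$$
The sequences with $\kappa\ge2$ therefore number at most $e^{-cd}W$.

*The case $r\ge3$.* We use the good primes, the weights $w_\ell$ and the dimensions $x_\ell$ defined before Lemma B.4. For a good prime $\ell$, let $\mu_\ell(u)$ be the total size of the clusters with $x_\ell(H_i)>u$. Lemma B.4 gives
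$$\mu_\ell(u)\le(r-1-\lfloor u\rfloor+o(1))\,d\qquad(0\le u<r),$$
and consequently
$$\sum_in_i\,(x_\ell(H_i)-1)_+=\int_1^r\mu_\ell(u)\,du\le\Big(\tbinom{r-1}2+o(1)\Big)d.\tag{7}$$
Call $\ell$ *full* if $\mu_\ell(r-\frac54)\ge2d/3$. If $\ell$ is not full, the range $r-\frac54\le u<r-1$ improves (7) by $d/12$.

For fixed data, the number of choices for $C_i$ is at most $(e(1+|H_i|/n_i))^{n_i}$. We have $n_i\ge d^{1-\eta}$ and $\sum n_i\le c_rd$. By (8) in Appendix B, the base-$d$ logarithm of the number of sequences with these data is at most
$$\sum_\ell w_\ell\sum_in_i\,(x_\ell(H_i)-1)_++\eta c_rd+o(d).$$
If the good primes that are not full have total weight at least $1/(5r)$, this is at most $\big(\binom{r-1}2-\frac1{120r}+o(1)\big)d$. By (6), all such sequences can be discarded.

For the remaining sequences, the full primes have total weight at least $1-\frac1{5r}-o(1)$. For each full $\ell$, some $H_i$ has an $\ell$-part of order at least $d^{w_\ell(r-5/4)}$. Multiplying over the full primes gives $|H_*|\ge d^{r-3/2}$, so Lemma B.5 applies.

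Suppose that $\kappa\ge2$. By part (b), the clusters outside $\ker\varphi$ hold fewer than $2d/3$ terms. So for each full prime, the cluster just used can be chosen inside $\ker\varphi$. The same multiplication gives $|H_0|\ge d^{r-3/2}$, contradicting part (c). Hence $\kappa=1$.

*Conclusion for all $r\ge2$.* We now have $S=E'TU$ as in Lemma B.5(a), with $\varphi$ surjective. There are at most $e^{o(d)}Z_{r-1}(d)$ choices for $(\varphi,E',U)$. If $S$ is not typical, then $T$ is not spread or has total level below $2d/3$. By (5) and Lemma A.2, this leaves at most $(e^{-cd}+q^{d/3})W$ choices for $T$. Apply (4). ∎

Put $\beta=\lceil\log^2d\rceil$.

**Lemma A.4.** *Let $S$ be typical for $\varphi$, with at most $c_rd$ terms. Let $T$ consist of its terms with levels in $[1,d/2]$, and let $\tau$ be their total level. If $j\in[\beta,\tau-\beta]$ is an integer and $\varphi(g)=j\bmod d$, then some subsequence of $T$ has total level $j$ and sum $g$. In particular, $|\Sigma(S)|\ge d^r/2$.*

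*Proof.* Every character of $\ker\varphi$ extends to $G$. So Lemma B.1, with $L=4$ and $\gamma=(32c_r)^{-2}$, gives the stated property for the sequence of level-one terms. Its total level is at least $d/32$.

If a sequence of total level $\tau'$ has the property, it keeps the property when a term of level at most $\tau'-2\beta$ is added. Indeed, the ranges of $j$ covered with and without the new term overlap. First add the terms of level at most $\sqrt d$, which brings the total to at least $2d/3$. Then add the other terms of $T$. ∎

### A.3. Proof of Theorems 3.1 and 3.2

There are $d^r\prod_{\ell\mid d}(1-\ell^{-r})$ surjections $G\to\mathbb Z_d$. By Lemma A.2, an atom that is standard for two of them is not spread for one of them. By (5), there are at most $e^{-cd}\Omega_r$ such atoms. Lemma A.1 now shows that the number of atoms standard for exactly one surjection is
$$(1+O(e^{-cd}))\;d\prod_{\ell\mid d}(1-\ell^{-r})\;\Omega_r.$$
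It remains to show that at most $e^{-cd^{1/4}}\Omega_r$ atoms are not standard.

An atom is determined by the zero-sum-free sequence left after deleting one term. By Proposition A.3, we need only consider typical atoms.

Let $S$ be an atom that is typical for $\varphi$. Write $S=TUV$, where $T$ and $\tau$ are as in Lemma A.4, $U$ lies in $\ker\varphi$, and $V$ has levels above $d/2$. Define the *deficit* of a term of $V$ as $d$ minus its level, and let $b$ be the total deficit.

We claim that $b<\beta$. Otherwise some subsequence $V_0$ of $V$ has total deficit $j\in[\beta,\beta+d/2]$. Lemma A.4 gives a proper subsequence of $T$ with sum $-\sigma(V_0)$, which contradicts minimality.

Similarly, Lemma A.4 with $j=d$ and $g=0$ shows that $\tau<d+\beta$. Since $d$ divides $\tau-b$ and $\tau\ge2d/3$, we get $\tau=d+b$. If $b=0$, then $S$ is standard.

Suppose that $1\le b<\beta$. Split $T=T_0T'$, where $T_0$ consists of $b-1$ level-one terms. Then $T'$ has total level $d+1$, and there are $d^{O(\beta)}$ choices for $(\varphi,V,T_0)$. For each $u\in\Sigma(U)$, the element
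$$-\sigma(V)-\sigma(T_0)-u$$
has level one. It cannot occur in $T'$, because it would complete a proper zero-sum subsequence of $S$. By (5), the number of these atoms is at most
$$d^{O(\beta)}\,q^{-1}W\sum_U(1-q)^{|\Sigma(U)|},$$
where $U$ runs over the zero-sum-free sequences over $\mathbb Z_d^{r-1}$.

All but a fraction $e^{-c\sqrt d}$ of these $U$ satisfy $|\Sigma(U)|\ge md^{-3/4}$:

* For $r\ge3$, this follows from Proposition A.3 and Lemma A.4 in dimension $r-1$, together with $Z_{r-1}(d)\ge\Omega_{r-1}/(2d^{r-2})$.
* For $r=2$, the partial sums of $U$ are distinct, so an exception has fewer than $d^{1/4}$ terms. There are at most $(d+1)^{d^{1/4}}$ such sequences, and (2) applies.

Since $qm\ge d/4$, the displayed bound is at most
$$e^{O(\log^3d)}\,\Omega_r\big(e^{-c\sqrt d}+e^{-d^{1/4}/4}\big)\le e^{-cd^{1/4}}\Omega_r.\qquad∎$$

### A.4. Proof of Theorem 3.3

The first formula follows from Theorem 3.1 and (3). For $r\ge3$, Theorem 3.1 with (1) and (4) gives $N_r(d)=d^{O(1)}(ed^{r-2})^dN_{r-1}(d)$. Induct on $r$, using $\sum_{j=3}^r(j-2)=\binom{r-1}2$. ∎

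## Appendix B. Supplementary Lemmas

Fix $\eta=1/(120rc_r)$. Put $\theta(x)=\eta e^{-3x}$ and $\varepsilon=d^{-\theta(r)}$. As before, $r\ge2$ and $d$ is large.

### B.1. Clusters

**Lemma B.1.** *Let $X$ be a sequence in a coset $a+H$, let $0<\gamma\le1$, and let $L\ge1$ be an integer. Suppose that for every nonzero character $\chi$ of $H$, at least $\gamma|X|^2$ ordered pairs of terms satisfy $\|\chi(g-g')\|\ge1/L$. Put $u=20\gamma^{-1}L\log|H|$, and assume that $u\le\gamma|X|/8$. Then for every integer $k\in[u,|X|-u]$, the sums of exactly $k$ terms of $X$ fill $ka+H$.*

*Proof.* We may assume $H\neq0$. We choose disjoint pairs of terms one at a time. Let $A\subseteq H$ be the set of subsums of the differences of the pairs chosen so far, starting from $A=\{0\}$. Put
$$f(x)=|(A+x)\setminus A|=\frac1{|H|}\sum_\chi|\widehat{1_A}(\chi)|^2\big(1-\cos2\pi\chi(x)\big),$$
$$\rho=\frac{|A|\,|H\setminus A|}{|H|}=\frac1{|H|}\sum_{\chi\ne0}|\widehat{1_A}(\chi)|^2 .$$

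Suppose that $A\ne H$ and that at most $u$ pairs have been chosen. Pick unused terms $g,g'$ and an integer $j\in[1,L]$ uniformly and independently. For each $\chi\neq0$, we have $\|\chi(g-g')\|\ge1/L$ with probability at least $\gamma/2$. In that event, the average over $j$ of $e^{2\pi ij\chi(g-g')}$ has modulus at most $1/2$. Hence $\mathbb Ef(j(g-g'))\ge\gamma\rho/4$.

Since $f$ is subadditive, some unused pair has $f(g-g')\ge\gamma\rho/(4L)$. Choosing it either makes $A=H$ or multiplies $|A|/|H\setminus A|$ by at least $1+\gamma/(4L)$. This ratio lies between $1/|H|$ and $|H|$ as long as $A\ne H$. So $A=H$ after some number $u_0\le u$ of pairs.

The sums that take one term from each pair now fill $u_0a+H$. Add any fixed $k-u_0$ unused terms. ∎

**Lemma B.2.** *Every sequence over $G$ with at most $c_rd$ terms can be written as $EC_1\cdots C_t$, where $|E|\le\varepsilon d$ and each "cluster" $C_i$ has the following properties.*

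1. *It lies in a coset $a_i+H_i$ and has $n_i\ge d^{1-\eta}$ terms. In particular, $t\le c_rd^\eta$.*
2. *For every integer $k\in[\varepsilon n_i,(1-\varepsilon)n_i]$, the sums of exactly $k$ of its terms fill $ka_i+H_i$.*

*Proof.* While more than $\varepsilon d$ terms remain, choose a coset $a+H$ that maximizes
$$(\text{number of remaining terms in }a+H)\cdot d^{\theta(\log_d|H|)},$$
and remove those terms as a cluster $C$. Write $\theta=\theta(\log_d|H|)$. Comparison with the coset $G$ gives $|C|\ge d^{1-\theta}\ge d^{1-\eta}$.

Let $\chi$ be a character of $H$ of order $k$, where $2\le k\le d$. We have
$$\theta(\log_d|\ker\chi|)=\theta e^{3\log_dk}\ge\theta+3\theta\log_dk.$$
By maximality, each coset of $\ker\chi$ holds at most a fraction $k^{-3\theta}$ of $C$.

Put $L=\lceil4d^{1-3\theta}\rceil$. The number of multiples of $1/k$ with norm below $1/L$ is $1$ if $k\le L$, and at most $3k/L$ otherwise. So the fraction of pairs with $\|\chi(g-g')\|<1/L$ is at most $\max(2^{-3\theta(r)},3/4)$, a constant below $1$. Lemma B.1 applies with $u=O(d^{1-3\theta}\log d)\le\varepsilon|C|$. ∎

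### B.2. The number of terms in large cosets

**Lemma B.3.** *Let $Q$ be a power of a prime $\ell$. Let $K_1,\dots,K_t$ be subgroups of $K=\mathbb Z_Q^r$, each isomorphic to $\mathbb Z_Q^s$. Let $B_1,\dots,B_t$ be sequences over $K$, and let $b_i\ge0$ be integers with*
$$\sum_i(|B_i|-b_i)>(r-s)(Q-1).$$
*Then there are a nonempty set $I$ and subsequences $A_i$ of $B_i$, for $i\in I$, such that $|A_i|>b_i$ and $\sum_{i\in I}\sigma(A_i)\in\sum_{i\in I}K_i$.*

*Proof.* Let $\mathbb F$ be an infinite field of characteristic $\ell$. Consider the group algebra $\mathbb F[K]$, with basis $X^g$ and augmentation ideal $\mathfrak a$. Every $y\in\mathfrak a$ satisfies $y^Q=0$.

The map $g\mapsto X^g-1$ identifies $(K/\ell K)\otimes\mathbb F$ with $\mathfrak a/\mathfrak a^2$. Each $K_i$ spans a subspace of dimension $s$, because $K_i\cap\ell K=\ell K_i$. As $\mathbb F$ is infinite, these subspaces have a common complement. Lift a basis of it to $y_1,\dots,y_{r-s}\in\mathfrak a$, and let $\mathfrak j$ be the ideal they generate. Then
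$$\mathfrak j^{(r-s)(Q-1)+1}=0.$$

The elements $X^g-1$ with $g\in K_i$ span $\mathfrak a/(\mathfrak a^2+\mathfrak j)$, and $\mathfrak a$ is nilpotent. Hence $\mathbb F[K_i]$ maps onto $\mathbb F[K]/\mathfrak j$. For each term $g$ of $B_i$, we can therefore choose $f_g\in X^g\,\mathbb F[K_i]$ with $1-f_g\in\mathfrak j$. Treating repeated terms as distinct, put
$$F_i=\sum_{\substack{A\subseteq B_i\\|A|\le b_i}}\ \prod_{g\in A}f_g\prod_{g\in B_i\setminus A}(1-f_g).$$
Then $F_i\in\mathfrak j^{\max(0,|B_i|-b_i)}$, so $\prod_iF_i=0$.

The same sum over all $A\subseteq B_i$ equals $1$. So $F_i$ is $1$ plus a linear combination of products $\prod_{g\in A}f_g$ with $|A|>b_i$. Expand $\prod_iF_i$ in this form. The coefficient of $X^0$ is zero, so some product other than the initial $1$ has $0$ in its support. That product has the form $\prod_{i\in I}\prod_{g\in A_i}f_g$, and its support lies in $\sum_{i\in I}(\sigma(A_i)+K_i)$. ∎

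To use this for arbitrary $d$, put $R=\lceil\log\log d\rceil$. Let $d_\ell$ be the largest power of $\ell$ dividing $d$. Call $\ell$ *good* if $d_\ell\ge R^2$. For a good prime $\ell$ and a subgroup $H\le G$ with $\ell$-part $H_{(\ell)}$, define:

* $w_\ell=\log_dd_\ell$;
* $Q_\ell$, the least power of $\ell$ that is at least $R^2$;
* $s_\ell(H)$, the largest $s$ such that $H$ contains a copy of $\mathbb Z_{Q_\ell}^s$;
* $x_\ell(H)=\min\big(s_\ell(H),\ \log|H_{(\ell)}|/\log d_\ell\big)$.

Decomposing $H_{(\ell)}$ into cyclic groups gives
$$d_\ell^{\,x_\ell(H)}\le|H_{(\ell)}|\le d_\ell^{\,x_\ell(H)}(Q_\ell/\ell)^r.$$
Here $Q_\ell/\ell<R^2$. Only prime divisors of $d$ below $R^2$ can have $Q_\ell>\ell$ or fail to be good, and $R^{2rR^2}=d^{o(1)}$. Summing over the good primes, we get
$$1-o(1)\le\sum_\ell w_\ell\le1,\qquad\log_d|H|\le\sum_\ell w_\ell\,x_\ell(H)+o(1).\tag{8}$$

**Lemma B.4.** *Decompose a zero-sum-free sequence as in Lemma B.2. For every good prime $\ell$ and every $s\in\{0,\dots,r\}$, the clusters with $s_\ell(H_i)\ge s$ hold at most $(r-s+o(1))d$ terms. The error is uniform in $\ell$ and in the sequence.*

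*Proof.* Put $Q=Q_\ell$, $D=d/Q$ and $K=DG$. Then $K\cong\mathbb Z_Q^r$ is the $Q$-torsion of $G$, and $G/K\cong\mathbb Z_D^r$. Consider only the clusters in the statement. For each of them, choose $K_i\le H_i\cap K$ isomorphic to $\mathbb Z_Q^s$, and mark $\lfloor(1-\varepsilon)n_i\rfloor$ of its terms.

Group these clusters into families. A cluster with $n_i\ge RD$ forms a family by itself. Pack the smaller clusters greedily into families of total size in $[RD,2RD)$. This leaves out fewer than $RD\le d/R$ terms, and there are at most $c_rd/(RD)$ families.

In each family, apply the Alon–Dubiner theorem in $G/K$ repeatedly. It extracts disjoint *blocks* of exactly $D$ marked terms with sum in $K$, until fewer than $c_rD$ marked terms remain. The total number of terms in no block is $O(d/R+\varepsilon d+t)=o(d)$.

Assign each block to a cluster, as follows.

* If its family is a single cluster $C_i$ with $n_i\ge RD$, assign it to $C_i$. For such a cluster, put $b_i=\lfloor\varepsilon n_i/D\rfloor$.
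* Otherwise, by averaging, the block contains at least $n_i/(2R)\ge\varepsilon n_i$ terms of some cluster $C_i$. Assign it to that cluster. For all clusters with $n_i<RD$, put $b_i=0$.

In both cases, any collection of more than $b_i$ blocks assigned to $C_i$ contains at least $\varepsilon n_i$ terms of $C_i$. Also $\sum b_i\le\varepsilon c_rQ$.

Suppose that there are more than $(r-s+\varepsilon c_r)Q$ blocks. Apply Lemma B.3, with $B_i$ the sequence of sums of the blocks assigned to $C_i$. We obtain a nonempty union of blocks with sum $\sum_{i\in I}h_i$, where $h_i\in H_i$. For each $i\in I$, this union contains between $\varepsilon n_i$ and $(1-\varepsilon)n_i$ terms of $C_i$. By Lemma B.2, we can replace these terms by equally many terms of $C_i$ so that their sum changes by $-h_i$. The result is a nonempty zero-sum subsequence, a contradiction.

So the blocks hold at most $(r-s+\varepsilon c_r)d$ terms. ∎

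### B.3. Finding the homomorphism

**Lemma B.5.** *Decompose a zero-sum-free sequence $S$ as in Lemma B.2. Suppose that $H_*=\sum_iH_i$ has order at least $d^{r-3/2}$. Then there is a homomorphism $\varphi:G\to\mathbb Z_d$, constant on each cluster, whose image has index $\kappa\le d^{4\eta}$ and which has the following properties.*

*(a) $S=E'TU$, where $|E'|\le10\varepsilon d$, the sequence $U$ is the union of the clusters in $\ker\varphi$, and $T$ has levels in $[1,\sqrt d]$ with total at most $d$.*

*(b) The clusters outside $\ker\varphi$ hold at most $(1+5\varepsilon)d/\kappa$ terms.*

*(c) The sum $H_0$ of the $H_i$ over the clusters in $\ker\varphi$ has order at most $d^{r-2+6\eta}$.*

*Proof.* Consider the lattice and the boxes
$$\Lambda=\Big\{k\in\mathbb Z^t:\sum_ik_ia_i\in H_*\Big\},\qquad B(\delta)=\prod_i[\delta n_i,(1-\delta)n_i].$$
By Lemma B.2, a point of $\Lambda\cap B(\varepsilon)$ would give a nonempty zero-sum subsequence. So this intersection is empty. The flatness theorem gives a nonzero dual vector $y$ with $\sum_in_i|y_i|=O(t^2)$. After dividing $y$ by an integer, we may assume that $y\cdot\Lambda=\mathbb Z$.

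Since $d\mathbb Z^t\subseteq\Lambda$, the vector $j=dy$ is integral. Moreover, $|j_i|=O(t^2d^\eta)\le d^{4\eta}$. The map $k\mapsto j\cdot k\bmod d$ vanishes on $\Lambda$. Hence the rules
$$\varphi(H_*)=0,\qquad\varphi(a_i)=j_i\bmod d$$
define a homomorphism on a subgroup of $G$. It extends to $G$, because characters extend and $G$ has exponent $d$. The index $\kappa$ of its image divides every $j_i$, so $\kappa\le d^{4\eta}$. It follows that
$$\nu:=[\ker\varphi:H_*]=\kappa d^{r-1}/|H_*|\le d^{1/2+4\eta}.$$

We claim that $y\cdot x$ is never an integer for $x\in B(2\varepsilon)$. Choose $i_0$ with $j_{i_0}\neq0$, and let $\mathbf e_i$ be the coordinate vectors. The vectors
$$\nu\,(j_{i_0}\mathbf e_i-j_i\mathbf e_{i_0}),\qquad i\ne i_0,$$
lie in $\Lambda$ and span $y^\perp$. If $y\cdot x$ is an integer, choose $z\in\Lambda$ with $y\cdot z=y\cdot x$. Express $x-z$ in these vectors and round the coefficients. This gives a point of $\Lambda$ whose distance from $x$ in each coordinate is at most
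$$t\nu d^{4\eta}\le d^{1/2+10\eta}<d^{1-2\eta}\le\varepsilon n_i.$$
That point lies in $B(\varepsilon)$, which is impossible. The claim follows.

Put $Y^+=\sum_{y_i>0}n_iy_i$ and $Y^-=\sum_{y_i<0}n_i|y_i|$. Changing the signs of $y$ and $\varphi$ if necessary, assume that $Y^+\ge Y^-$. The values of $y\cdot x$ on $B(2\varepsilon)$ form the interval
$$\big[\,2\varepsilon Y^+-(1-2\varepsilon)Y^-,\ \ (1-2\varepsilon)Y^+-2\varepsilon Y^-\,\big].$$
It contains no integer, and its right endpoint is positive. So its length is below $1$ and its left endpoint is positive. These two facts give
$$Y^++Y^-<1+5\varepsilon,\qquad Y^-<3\varepsilon.$$

Every nonzero $|y_i|$ is at least $\kappa/d$, which proves (b). For (a), add to $E$ the at most $3\varepsilon d$ terms of the clusters with $y_i<0$. The clusters with $y_i>0$ have total level $dY^+$. Moving at most $5\varepsilon d+1$ of their terms to $E$ lowers this total to at most $d$.

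For (c), we may assume that some cluster lies in $\ker\varphi$. Put $\nu_0=[\ker\varphi:H_0]$. If $\nu_0\le d^{1-\eta}/2$, then for each such cluster we can choose a multiple $k_i$ of $\nu_0$ in $[\varepsilon n_i,(1-\varepsilon)n_i]$. Then $\sum k_ia_i\in H_0$, and Lemma B.2 again gives a nonempty zero-sum subsequence. Hence $\nu_0>d^{1-\eta}/2$, and
$$|H_0|<2\kappa d^{r-2+\eta}\le d^{r-2+6\eta}.\qquad∎$$
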